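\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title[Sharp Rates for the Cutoff Approximation]{Sharp Uniform Convergence Analysis for the Cutoff Approximation of Optimal Transport onto the Whole Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study quadratic optimal transport from a smooth density on a smooth uniformly convex body to a density on all of $\R^n$, and the error made by cutting the target off outside a ball of radius $R$. For radial data, explicit formulas bound this error by the discarded mass $\eps(R)$. We prove that the radial rate persists without symmetry. The targets include Gaussian, Student and Cauchy distributions, and all smooth positive log-concave densities whose logarithm has derivatives of polynomial growth. Maps and potentials converge pointwise at the rate $\eps(R)$. For targets with power tails, and for radial targets with a non-radial source, the uniform error of the inverse maps has exact order $\eps(R)$. That of the potentials has exact order equal to the $W_1$ distance between the two targets, when this is finite. For log-concave targets both statements hold up to a power of $\log(1/\eps(R))$. The main tool is a boundary regularity theorem, uniform in $R$, which determines the Hessian of the Brenier potential up to a factor tending to one.
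\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A Monge--Amp\`ere solver needs bounded domains, so a target with unbounded support must be truncated before anything is computed. This manuscript determines the effect of that truncation on the optimal map and its potential, up to the boundary of the truncated domain.

\subsection{The Transport Problem and Its Cutoff}

Let $\mu=f\,dx$ be a probability measure on a compact convex body $\Omega\subset\R^n$ with $0\in\inte\Omega$, and let $\nu=g\,dy$ be a probability measure on $\R^n$. With $B_R$ the ball of radius $R$ about the origin, put
\[
\nu_R=\frac{\nu|_{B_R}}{\nu(B_R)},\qquad \eps(R)=1-\nu(B_R),\qquad \eps_1(R)=\int_{|y|>R}|y|\,d\nu ,
\]
and $\nu_\infty=\nu$. For $R\le\infty$, the Brenier potential $\phi_R$ is the convex function with $\phi_R(0)=0$ whose gradient pushes $\mu$ to $\nu_R$. The inverse Brenier potential is $\psi_R(y)=\sup_{x\in\Omega}(x\cdot y-\phi_R(x))$, and $\nabla\psi_R$ is the inverse map.

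\subsection{The Radial Rate and the General Case}

The convergence of this approximation was studied by Turnquist~\cite{T}. For radial $\mu$ and $\nu$, he bounds the pointwise errors of the maps and potentials by a multiple of $\eps(R)$. Without symmetry, and assuming a moment of order greater than $n$ and at least $4$, he bounds the uniform error of the potentials by a power of $W_1(\nu,\nu_R)$ with exponent below $1/(2n+2)$. For the maps he obtains almost-everywhere convergence, with no pointwise rate. This leaves open whether the radial rate is an effect of symmetry.

We show that it is not. Under the hypotheses of Section~\ref{sec:hyp}, all derivatives of both potentials converge locally at the rate $\eps(R)$ (Theorem~\ref{thm:local}). Our main results, Theorems~\ref{thm:potentials} and~\ref{thm:maps}, are uniform. If the target has power tails or is radial, they give for every admissible source
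\begin{equation}\label{eq:intro}
\sup_{B_R}|\nabla\psi_\infty-\nabla\psi_R|\asymp\eps(R),\qquad
\sup_{\Omega}|\phi_\infty-\phi_R|\asymp\eps_1(R)\asymp W_1(\nu,\nu_R).
\end{equation}
Here $\asymp$ means that the ratio stays between two positive constants for large $R$, and the second statement assumes a finite first moment. For log-concave targets, \eqref{eq:intro} holds up to a power of $\log(1/\eps(R))$.

These rates come from a regularity theorem (Theorem~\ref{thm:hessian}). If $y=\nabla\phi_R(x)$ is large, then, as quadratic forms and uniformly in $R\le\infty$,
\[
D^2\phi_R(x)=(1+o(1))\left(|y|\,\II+\frac{f}{\det\II\;|y|^{n-1}g(y)}\,\nn\otimes\nn\right).
\]
The outer normal $\nn$, the second fundamental form $\II$ and the density $f$ are evaluated at the boundary point nearest to $x$.

\subsection{Discussion on Stability Bounds}

The general estimates in~\cite{T} start from the $L^2$ bounds of Delalande and M\'erigot~\cite{DM}. Bounds in integral norms have since been sharpened, see for instance Letrouit and Manole~\cite{LM}, Ruan~\cite{Ru}, and Wang and Wang~\cite{WW}. They allow much rougher data than we do, but they do not control the maps pointwise.

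Lipschitz stability for regular densities on bounded domains is studied by Caja-Lopez, Delgadino and Kitagawa~\cite{CDK}. In a similar setting, Gonz\'alez-Sanz, Sheng, Wu and Avella Medina~\cite{GSWA} prove that the map responds linearly to a small added point mass, away from that mass. These results use a positive lower bound on the target density. The cutoff problem has no such bound that is uniform in $R$.

\subsection{Discussion on Boundary Regularity}

For each fixed $R$, smoothness up to the boundary is due to Delano\"e~\cite{De} in the plane, and to Caffarelli~\cite{C96} and Urbas~\cite{U97} in general; see also Chen, Liu and Wang~\cite{CLW}. Their constants depend on $R$ and on the oscillation of $\log g$ over $B_R$. For $R=\infty$, Cordero-Erausquin and Figalli~\cite{CF} prove interior regularity.

The closest earlier boundary result that we know for an unbounded target is that of Urbas~\cite{U91} on graphs of prescribed Gauss curvature. It corresponds to the density $c(1+|y|^2)^{-(n+2)/2}$. Savin~\cite{S} and Savin and Zhang~\cite{SZ} treat Dirichlet problems whose right-hand side is a power of the distance to the boundary. These are related to power tails with $R=\infty$. A Gaussian target corresponds, up to logarithms, to the borderline power $-1$ in~\cite{SZ}, and here no boundary values are prescribed.

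Our methods have classical roots. We differentiate the equation twice and use concavity, as in Pogorelov's estimate and Caffarelli's contraction theorem~\cite{C00}. The coupling of tangential and oblique estimates in Proposition~\ref{prop:upper} follows Urbas~\cite{U97}. The linearized operator is the one studied by Kolesnikov~\cite{K}, and Section~\ref{sec:bernstein} uses Bernstein's method. The additional ingredients are a barrier that makes the estimates uniform in $R$, and coordinates in which the cutoff becomes a linear boundary condition.

\subsection{Outline of Manuscript}

Section~\ref{sec:defs} contains the hypotheses and background. In Section~\ref{sec:hessian} we prove the Hessian estimate, and in Section~\ref{sec:rates} the convergence rates. Section~\ref{sec:numerics} draws consequences for computation and shows that the uniform rate for the maps fails on a cube. Section~\ref{sec:conclusion} concludes.

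\section{Definitions and Discussion}\label{sec:defs}

\subsection{Hypotheses on the Source and the Target}\label{sec:hyp}

The following two hypotheses are assumed throughout.

\begin{hypothesis}\label{hyp:source}
We have $n\ge2$. The boundary $\Sigma=\partial\Omega$ is smooth with positive definite second fundamental form, and $f\in C^\infty(\Omega)$ is positive.
\end{hypothesis}

\begin{hypothesis}\label{hyp:target}
We have $g=e^{-V}$ with $V\in C^\infty(\R^n)$. For some $N>n$, the function $g^{-1/N}$ agrees outside a compact set with a convex function $W:\R^n\to\R$. Moreover, one of the following holds.
\begin{itemize}
\item[(L)] Light tails: $g$ decays faster than every power of $|y|$, and $D^kV$ has at most polynomial growth for $k=1,2,3$.
\item[(P)] Power tails: $|D^kV(y)|\le C|y|^{-k}$ for $k=1,2,3$.
\end{itemize}
\end{hypothesis}

The convexity condition is Borell's~\cite{B}, imposed only at infinity. Log-concave densities satisfy it for every $N$. Case (L) includes all Gaussians and products of logistic laws. Case (P) includes $c(1+|y|^2)^{-N/2}$ for every $N>n$, so $\nu$ need not have a first moment. Smooth positive modifications on compact sets are allowed.

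For large $|y|$, convexity of $W$ says that
\begin{equation}\label{eq:borell}
D^2V+\tfrac1N\nabla V\otimes\nabla V\ge0 .
\end{equation}
The sublevel sets of $W$ are convex and have finite volume, so $W$ grows at least linearly. Hence $g\le C|y|^{-n-p}$ with $p=N-n$. In case (L) we take $p$ as large as each step requires. We set
\[
\gamma=1\ \text{ in case (L)},\qquad \gamma=\min\{\tfrac12,\tfrac{p}{2n}\}\ \text{ in case (P)}.
\]

\subsection{Theoretical Background}

\begin{theorem}[Known existence and regularity results]\label{thm:known}
\leavevmode
\begin{enumerate}
\item For $R\le\infty$, the potential $\phi_R$ exists and is unique on $\inte\Omega$~\cite{M}.
\item The map $\nabla\phi_\infty$ is a smooth diffeomorphism of $\inte\Omega$ onto $\R^n$~\cite[Corollary 5]{CF}.
\item For $R<\infty$, we have $\phi_R\in C^\infty(\Omega)$, and $\nabla\phi_R$ is a diffeomorphism of $\Omega$ onto $\overline{B_R}$~\cite{C96,U97}.
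\end{enumerate}
\end{theorem}

We also use Caffarelli's interior estimates for strictly convex solutions~\cite[Chapter 4]{F}, and linear elliptic theory~\cite{GT}. For finite $R$,
\begin{equation}\label{eq:MA}
\begin{aligned}
\log\det D^2\phi_R&=\log f+V(\nabla\phi_R)+\log\nu(B_R)&&\text{in }\Omega,\\
|\nabla\phi_R|&=R&&\text{on }\Sigma .
\end{aligned}
\end{equation}
The solution is jointly smooth in $x$ and $R$. To see this, treat the constant $\log\nu(B_R)$ as an unknown and keep the normalization $\phi_R(0)=0$. The linearization is an oblique problem of index zero, and it is injective by Hopf's lemma. The implicit function theorem and uniqueness then give the claim.

\subsection{Notation and the Linearized Operator}

In the proofs $R$ is large and finite, and we write $\phi=\phi_R$ and $\psi=\psi_R$. The variables $x$ and $y$ are always linked by $y=\nabla\phi(x)$, so a function of one is also a function of the other. We put
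\[
r=|y|,\quad \omega=\frac yr,\quad A=D^2\psi(y)=D^2\phi(x)^{-1},\quad \alpha=\frac{r^ng(y)}{\nu(B_R)},\quad \delta=r^{-\gamma}.
\]
Let $d=\dist(x,\Sigma)$. Near $\Sigma$, let $\bar x$ be the nearest boundary point, and let $\nn$ and $\II$ be the outer normal and second fundamental form there. We extend $\II$ by zero in the direction $\nn$; its determinant and inverse are taken on $\nn^\perp$. We write
\[
\varsigma=\det\II/f(\bar x).
\]

The constants $c,C>0$ depend on the data, but never on $R$. ``For large $r$'' means for $r_0\le r\le R$, with $r_0$ independent of $R$. Likewise, $o(1)$ refers to $r\to\infty$, uniformly in $R$. The symbol $\Lambda$ stands for a constant in case (P), and for a function $Cr^C$ in case (L). Like $C$, it may change from line to line. For large $r$,
\begin{equation}\label{eq:basic}
r^k|D^kV|\le\Lambda\quad(k=1,2,3),\qquad \Lambda\sqrt\alpha\le C\delta,\qquad \tr A^{-1}\ge cr^{1+p/n}.
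\end{equation}
The last bound follows from \eqref{eq:MA} and the arithmetic--geometric mean inequality.

The linearized operator is
\[
Lw=\tr(AD_x^2w)-\nabla V\cdot\nabla_xw=\tr(A^{-1}D_y^2w)+\nabla\log f\cdot\nabla_yw .
\]
The two expressions agree by the chain rule, since differentiating \eqref{eq:MA} gives $Ly=\nabla\log f$. The product rule is
\[
L(vw)=vLw+wLv+2\nabla_yv\cdot\nabla_xw.
\]
As a function of $y$, the distance $d$ vanishes on $r=R$ and is positive inside. Hence $A\nn=\lambda\omega$ on $r=R$, with $\lambda>0$, and so $\nn\cdot\omega>0$. On this sphere we use the outward oblique derivative
\[
\DD w=\nn\cdot\nabla_yw=\lambda\,\omega\cdot\nabla_xw .
\]

\section{Hessian Estimates Uniform in the Cutoff Radius}\label{sec:hessian}

In Section~\ref{sec:barrier} we construct a barrier. Sections~\ref{sec:inverse} and~\ref{sec:forward} use it to bound the tangential second derivatives of $\psi$ and of $\phi$ from above. The two Hessians are inverse to each other, and in Section~\ref{sec:twosided} the two bounds combine into an asymptotic formula.

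\subsection{First Estimates and a Barrier}\label{sec:barrier}

\begin{lemma}\label{lem:first}
For $r\ge1$ we have $d\le C\delta$ and $|\phi|\le Cr\delta$. Also $\omega-\nn=o(1)$. As $R\to\infty$, $\phi_R\to\phi_\infty$ and $\psi_R\to\psi_\infty$ with all derivatives, locally uniformly in $\inte\Omega$ and in $\R^n$ respectively.
\end{lemma}

\begin{proof}
If $0<|v|<d$ and $v\cdot\omega\ge|v|/2$, monotonicity of $\nabla\phi$ gives $|\nabla\phi(x+v)|\ge r/2$. Therefore
\[
cd^n\le\nu_R(\R^n\setminus B_{r/2})\le Cr^{-p}.
\]
This gives $d\le C\delta$, and also $|\nabla\phi|\le Cd^{-n/p}$ in $\inte\Omega$. In particular $\phi(x)\ge x\cdot\nabla\phi(0)\ge-C$. The increasing function $s\mapsto x\cdot\nabla\phi(sx)$ is at most $C\min\{r,(1-s)^{-n/p}\}$ on $[0,1]$. Since $\gamma n<p$, integration gives $\phi(x)\le Cr^{1-\gamma}$.

Suppose $r\to\infty$ along a sequence with $x\to x_*\in\Sigma$ and $\omega\to\omega_*$. For $z\in\inte\Omega$, divide $(y-\nabla\phi(z))\cdot(x-z)\ge0$ by $r$. In the limit $\omega_*\cdot(x_*-z)\ge0$, so $\omega_*$ is the normal at $x_*$. This proves $\omega-\nn=o(1)$.

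By the gradient bound, the family $\phi_R$ is locally precompact. The gradient of any limit pushes $\mu$ to $\nu$, so the limit is $\phi_\infty$. This function is strictly convex, and $\det D^2\phi_R$ is locally bounded above and below, uniformly in $R$. The interior estimates therefore apply uniformly and give smooth convergence. Inverting the gradients gives the claim for $\psi_R$.
\end{proof}

\begin{lemma}\label{lem:barrier}
There is a function $\beta$, defined for large $r$, with $1\le\beta\le Cr\delta$ and $\DD\beta\ge\lambda R$, such that for any prescribed $\Lambda$ we have $L\beta\le-\Lambda$ for large $r$.

Consequently, suppose that $w$ is smooth, is bounded uniformly in $R$ on each large fixed sphere, and satisfies
\[
Lw\ge-\Lambda(1+w_+/r)\ \text{ for large }r,\qquad \DD w\le C\lambda R\ \text{ on }r=R.
\]
Then $w\le Cr\delta$ for large $r$.
\end{lemma}

\begin{proof}
Choose affinely independent points $x_0,\dots,x_n\in\inte\Omega$ and put
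\[
\ell_j=\psi-x_j\cdot y=(x-x_j)\cdot y-\phi.
\]
By Lemma~\ref{lem:first}, $cr\le\ell_j\le Cr$ for large $r$. Let $\chi(s)=-1/s$ in case (L) and $\chi(s)=s^{1-\gamma}$ in case (P), and define
\[
\beta=C_0+\phi+\sum_j\chi(\ell_j).
\]
For a suitable $C_0$ this has the stated size. Since $\DD\phi=\lambda R$ and $\DD\ell_j=(x-x_j)\cdot\nn>0$, we have $\DD\beta\ge\lambda R$.

Next, $L\phi=n-y\cdot\nabla V$ and $L\ell_j=O(1)$. Affine independence gives $\sum_j(x-x_j)\otimes(x-x_j)\ge cI$. By \eqref{eq:basic},
\[
L\beta\le\Lambda+\sum_j\chi''(\ell_j)\,A^{-1}(x-x_j)\cdot(x-x_j)\le\Lambda-c|\chi''(r)|\,r^{1+p/n}.
\]
The last term has order $r^{p/n-\gamma}\to\infty$ in case (P). In case (L) it has order $r^{p/n-2}$ with $p$ arbitrary. In both cases it dominates any given $\Lambda$.

For the last assertion, choose $r_0$ so that $L\beta<-\Lambda(1+\beta/r)$ for $r\ge r_0$. Let $K$ be the maximum of $w/\beta$ over $r_0\le r\le R$. If $K\ge1$, it is not attained at an interior point, since $L(w-K\beta)>0$ at such a point. If $K>C$, it is not attained on $r=R$, where $\DD(w-K\beta)<0$. On $r=r_0$ the quotient is bounded by assumption.
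\end{proof}

\subsection{Estimates for the Inverse Brenier Potential}\label{sec:inverse}

For a matrix $M$ of operator norm at most one, define
\[
w_M=\partial_s^2\big|_{s=0}\psi(e^{sM}y)=AMy\cdot My+x\cdot M^2y .
\]
Let $h$ be the support function of $\Omega$. Then $\nabla h(\nn)=\bar x$ and $D^2h(\nn)=\II^{-1}$. For antisymmetric $M$ we put
\[
h_M=\partial_s^2\big|_{s=0}h(e^{sM}\nn)=\II^{-1}M\nn\cdot M\nn+\bar x\cdot M^2\nn .
\]

\begin{proposition}\label{prop:upper}
For large $r$ we have $\tr A\le C/r$.
\end{proposition}

\begin{proof}
\emph{Part A: a differential inequality.}
Put $\psi^s(y)=\psi(e^{sM}y)$ and $x^s=\nabla\psi(e^{sM}y)$. Primes denote derivatives at $s=0$. We have
\[
\log\det D^2\psi^s=2s\tr M-V(e^{sM}y)-\log f(x^s)-\log\nu(B_R).
\]
Also $x'=AMy$ and $\nabla_yw_M=x''+2M^\top x'+(M^\top)^2x$. Differentiating twice and using the concavity of $\log\det$, we obtain
\begin{equation}\label{eq:LwM}
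Lw_M\ge-\Lambda-C|AMy|^2\ge-\Lambda-C(w_M+Cr)\tr A .
\end{equation}
If $M$ is antisymmetric and $r=R$, then $\nn\cdot\nabla\psi^s(y)=e^{sM}\nn\cdot x^s\le h(e^{sM}\nn)$, with equality at $s=0$. Hence
\begin{equation}\label{eq:DwM}
\DD w_M\le h_M .
\end{equation}

\emph{Part B: a supersolution.}
The function $\varrho=d^2-d$ is uniformly convex near $\Sigma$, so
\[
L(\psi\varrho)=\varrho L\psi+\psi\big(\tr(AD^2\varrho)-\nabla V\cdot\nabla\varrho\big)+2x\cdot\nabla\varrho\ge cr\tr A-\Lambda .
\]
Moreover $\DD(\psi\varrho)\le C\lambda R$ and $\DD\psi=x\cdot\nn\ge c$. Let
\[
S=\psi-k\psi\varrho+k'\beta.
\]
For fixed $k$ and $k'$ we have $S/\psi=1+o(1)$. Choose $k$ large, then $k'$, and then $r_0$. With the constants of \eqref{eq:LwM}, we get
\[
LS<-\Lambda-C(S+Cr)\tr A\ \text{ for }r\ge r_0,\qquad \DD S\ge c.
\]
Thus $w_M/S$ has no interior maximum of value at least one. For antisymmetric $M$, \eqref{eq:DwM} also bounds a maximum on $r=R$, so $w_M\le Cr$. Every unit vector $e\perp\omega$ equals $M\omega$ for such an $M$. Therefore
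\begin{equation}\label{eq:angular}
Ae\cdot e\le C/r\qquad(e\perp\omega,\ |e|=1).
\end{equation}

\emph{Part C: the radial direction.}
Let $H=\max_{r_0\le r\le R}r\tr A$. On $r=R$ we have $A\nn\cdot\nn\le\lambda$ and $\nn\cdot\omega\ge1/2$. With \eqref{eq:angular}, this gives $A\omega\cdot\omega\le C(\lambda+1/R)$ there. Part B with $M=I$ now yields
\[
H\le C(1+R\max\lambda).
\]
On $R/2\le r\le R$ we have
\[
Ld\ge-(CH+\Lambda)/R,\qquad L(r^2)=2\tr A^{-1}+O(R)\ge cR^{1+p/n}.
\]
Take $K=C(1+HR^{-p/n})$ with $C$ large. Then $d-K(1-r^2/R^2)$ is a subsolution on this annulus. It is nonpositive on the inner sphere and zero on the outer one. Its oblique derivative $(2K/R-\lambda)\,\nn\cdot\omega$ is therefore nonnegative. So $\lambda R\le2K$, and $H\le C+CHR^{-p/n}$. For large $R$ this bounds $H$.
\end{proof}

\begin{proposition}\label{prop:inverse}
For large $r$ and every unit vector $e\perp\nn$,
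\begin{gather}
|\omega-\nn|\le C\delta,\qquad r\,Ae\cdot e\le\II^{-1}e\cdot e+C\delta,\label{eq:inverse}\\
(y\cdot\nn)(\nn\cdot\nabla V)\ge N-o(1).\label{eq:transversal}
\end{gather}
\end{proposition}

\begin{proof}
For a smooth vector field $X(x)$ near $\Sigma$, the product rule and Proposition~\ref{prop:upper} give
\begin{equation}\label{eq:fields}
|L(X\cdot y)|\le\Lambda,\qquad \DD(X\cdot y)=X\cdot\nn+O(\lambda R).
\end{equation}
For a fixed unit vector $e$, let $\tau_e=e-(e\cdot\nn)\nn$. Lemma~\ref{lem:barrier} applies to $\pm\tau_e\cdot y$. Hence $\eta=y-(y\cdot\nn)\nn$ satisfies $|\eta|\le Cr\delta$, which proves the first estimate.

For antisymmetric $M$, \eqref{eq:LwM} now reads $Lw_M\ge-\Lambda$. By \eqref{eq:DwM} and \eqref{eq:fields}, Lemma~\ref{lem:barrier} applies to $w_M-h_M\,\nn\cdot y$. Thus $w_M/r\le h_M+C\delta$. In the formula for $w_M/r$, replacing $\omega$ by $\nn$ and $x$ by $\bar x$ costs $O(\delta)$. Choosing $M$ with $M\nn=e$ at the point considered gives the second estimate.

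For any $z$, convexity of $W$ gives $(y-z)\cdot\nabla V(y)\ge N(1-W(z)/W(y))$. In case (L), $\eta$ is bounded, and we take $z=\eta$. In case (P), we take $z=0$ and use $|\eta\cdot\nabla V|\le C\delta$. This proves \eqref{eq:transversal}.
\end{proof}

\subsection{Estimates for the Brenier Potential}\label{sec:forward}

\begin{proposition}\label{prop:forward}
For large $r$ and every unit vector $e\perp\nn$,
\[
D^2\phi\,e\cdot e\le r(\II e\cdot e+C\delta).
\]
\end{proposition}

\begin{proof}
Fix any unit vector $e$, and let $\Phi_s$ be the flow of $\tau=\tau_e$. This flow preserves $d$. Put $\phi^s=\phi\circ\Phi_s$ and $y^s=\nabla\phi\circ\Phi_s$, so that $y'=D^2\phi\,\tau$. Define
\[
w^e=\partial_s^2\big|_{s=0}\phi^s=D^2\phi\,\tau\cdot\tau+y\cdot(D\tau\,\tau).
\]
Consider the matrix
\[
G_s=D\Phi_s^\top(D^2\phi\circ\Phi_s)D\Phi_s=D^2\phi^s-\sum_ky_k^s\,D^2\Phi_s^k .
\]
Since $D^2\Phi_0=0$ and $\nabla\phi^s=D\Phi_s^\top y^s$, we have
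\[
G''=D_x^2w^e+O(r+|y'|),\qquad \nabla_xw^e=y''+O(r+|y'|).
\]
By \eqref{eq:MA}, $\log\det G_s-V(y^s)$ has bounded derivatives in $s$. Hence
\begin{align*}
\tr(AG')&=\nabla V\cdot y'+O(1),\\
\tr(AG'')-\nabla V\cdot y''&=\tr\big((AG')^2\big)+D^2Vy'\cdot y'+O(1).
\end{align*}
We have $\tr((AG')^2)\ge(\tr AG')^2/n$. Combining this with \eqref{eq:borell}, the inequality $N>n$ and Proposition~\ref{prop:upper}, we get
\[
Lw^e\ge c(\nabla V\cdot y')^2-\Lambda(1+|y'|/r).
\]
Let $T$ be the trace of $D^2\phi$ on $\nn^\perp$. The component of $y'$ in $\nn^\perp$ has length at most $T$. By \eqref{eq:transversal}, $|y'|/r\le C|\nabla V\cdot y'|+\Lambda T/r$. Young's inequality gives
\begin{equation}\label{eq:Lwe}
Lw^e\ge-\Lambda(1+T/r).
\end{equation}

On $\Sigma$ we have $|y^s|=R$, so $y\cdot y''=-|y'|^2$. Therefore
\[
y\cdot\nabla_xw^e\le-|y'|^2+CR(R+|y'|)\le CR^2,
\]
which says that $\DD w^e\le C\lambda R$.

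The sum of $w^e$ over an orthonormal basis equals $T+O(r)$. By \eqref{eq:Lwe}, Lemma~\ref{lem:barrier} applies to this sum and gives $T\le Cr$. The lemma then applies to each $w^e$, uniformly in $e$, and gives $w^e\le Cr\delta$. At a point where $e\perp\nn$, we have $\tau=e$ and $D\tau\,\tau=-(\II e\cdot e+O(d))\nn$. The claim follows.
\end{proof}

\subsection{The Two-Sided Estimate}\label{sec:twosided}

\begin{theorem}\label{thm:hessian}
There are constants $C,r_0,R_0$ with the following property. Let $R_0\le R\le\infty$, $y=\nabla\phi_R(x)$ and $r=|y|\ge r_0$. Then
\[
(1-Cr^{-\gamma/2})\,\mathcal H\le D^2\phi_R(x)\le(1+Cr^{-\gamma/2})\,\mathcal H,
\qquad
\mathcal H=r\,\II+\frac{\nn\otimes\nn}{\varsigma\,r^{n-1}g(y)} .
\]
\end{theorem}

\begin{proof}
Let $R<\infty$. In the splitting $\nn^\perp\oplus\R\nn$, write $D^2\phi=\left(\begin{smallmatrix}P&j\\ j^\top&\ell\end{smallmatrix}\right)$. The tangential block of $A$ is $(P-jj^\top/\ell)^{-1}$. Propositions~\ref{prop:inverse} and~\ref{prop:forward} give
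\begin{equation}\label{eq:pinch}
(1-C\delta)\,r\II\le P-jj^\top/\ell\le P\le(1+C\delta)\,r\II .
\end{equation}
Hence $|j|^2\le C\delta r\ell$. Also $\ell\det(P-jj^\top/\ell)=f(x)\nu(B_R)/g(y)$, and $f(x)\nu(B_R)=f(\bar x)+O(\delta)$. So $\ell=(1+O(\delta))/(\varsigma r^{n-1}g)$, and the estimate follows. The case $R=\infty$ follows from Lemma~\ref{lem:first}.
\end{proof}

\begin{corollary}\label{cor:layer}
For large $r$,
\[
d\le C\alpha,\qquad |A\nn|\le C\sqrt\alpha/r,\qquad |D^2\phi|\le Cr/d .
\]
On $r=R$ we have $\lambda=(1+O(R^{-\gamma/2}))\,\varsigma R^{n-1}g(y)$.
\end{corollary}

\begin{proof}
Parametrize the segment from $x$ to $\bar x$ by the increasing function $s=y\cdot\nn$, with initial value $s_0$. In the notation of the preceding proof, the length element is $ds/\ell$, and $dy/ds=\nn+j/\ell=\nn+O(\sqrt\alpha)$. By \eqref{eq:transversal} and \eqref{eq:basic}, $s\,dV/ds\ge N'$, where $N'=(N+n)/2>n$. Therefore
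\[
d=\int\frac{ds}{\ell}\le C\,g(y(s_0))\int_{s_0}^\infty s^{n-1}(s_0/s)^{N'}ds\le C\alpha .
\]
Theorem~\ref{thm:hessian} gives $|D^2\phi|\le Cr/\alpha$ and $A\nn\cdot\nn=(1+O(\sqrt\delta))\,\varsigma r^{n-1}g$. The remaining claims follow from $|A\nn|^2\le(\tr A)\,A\nn\cdot\nn$ and $\lambda\,\omega\cdot\nn=A\nn\cdot\nn$.
\end{proof}

\section{Convergence Results for the General Case}\label{sec:rates}

We now differentiate with respect to the cutoff radius. Let
\[
\xi=\partial_R\phi_R(x)=-\partial_R\psi_R(y),\qquad \kappa(R)=\frac{d}{dR}\log\nu(B_R).
\]
By \eqref{eq:MA},
\begin{equation}\label{eq:xi}
L\xi=\kappa,\qquad \DD\xi=\lambda,\qquad \xi=0\ \text{ at }x=0.
\end{equation}
The uniform rates are expressed through
\[
m_k(R)=R^{n-1}\|g(R\,\cdot)\|_{C^k(\mathbb S^{n-1})},\qquad k=0,1.
\]
For large $R$ we have $\kappa\le Cm_0$ and $\int_R^\infty\kappa\le2\eps(R)$.

We bound $\xi$ locally in Section~\ref{sec:local} and globally in Section~\ref{sec:potentials}. Sections~\ref{sec:coordinates}--\ref{sec:maps} bound its gradient. Section~\ref{sec:explicit} evaluates the rates.

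\subsection{Pointwise Convergence of Potentials and Maps}\label{sec:local}

\begin{theorem}\label{thm:local}
For all $k\ge0$ and all compact sets $K\subset\inte\Omega$ and $K'\subset\R^n$, there is a constant $C$ such that, for large $R$,
\[
\|\phi_\infty-\phi_R\|_{C^k(K)}+\|\psi_\infty-\psi_R\|_{C^k(K')}\le C\eps(R).
\]
\end{theorem}

\begin{proof}
For a suitable $r_0$, we have $L(\xi+\kappa\beta)<0$ on $r\ge r_0$, and $\DD(\xi+\kappa\beta)>0$. The minimum of $\xi+\kappa\beta$ on this region is therefore attained on $r=r_0$.

Put $\xi_0=\min_{r\le r_0}\xi$ and fix a large $r_1$. Then $\xi-\xi_0+C\kappa\ge0$ on $B_{2r_1}$, with $C$ depending on $r_1$. The infimum of this function over $B_{r_1}$ is at most $C\kappa$. By Lemma~\ref{lem:first}, $L$ is uniformly elliptic on $B_{2r_1}$, with uniformly smooth coefficients. Harnack's inequality gives $|\xi-\xi_0|\le C\kappa$ on $B_{r_1}$. Since $\xi$ vanishes at $y=\nabla\phi(0)\in B_{r_1}$, Schauder estimates yield
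\begin{equation}\label{eq:localxi}
\|\xi\|_{C^k}\le C\kappa\quad\text{on each fixed compact set, in either variable.}
\end{equation}
It remains to integrate from $R$ to $\infty$.
\end{proof}

\begin{remark}
For $k\ge2$ this rate cannot be improved near any point, because $f(\nabla\psi_R)\det D^2\psi_R=g/(1-\eps(R))$.
\end{remark}

\subsection{Uniform Convergence Rates for the Brenier Potentials}\label{sec:potentials}

\begin{theorem}\label{thm:potentials}
Suppose that $\nu$ has a finite first moment. For large $R$,
\[
c\,\eps_1(R)\le\sup_\Omega|\phi_\infty-\phi_R|=\sup_{\R^n}|\psi_\infty-\psi_R|\le C\int_R^\infty s\,m_0(s)\,ds .
\]
If $g$ is radial outside a compact set, then
\[
\lim_{R\to\infty}\frac{\sup_\Omega|\phi_\infty-\phi_R|}{\eps_1(R)}=\frac1{|\mathbb S^{n-1}|}\max_\Sigma\frac{\det\II}{f}.
\]
\end{theorem}

\begin{proof}
The two suprema agree because the Legendre transform is an isometry for the uniform norm. By Corollary~\ref{cor:layer}, $\lambda\le Cm_0$. In view of \eqref{eq:fields}, \eqref{eq:xi} and \eqref{eq:localxi}, Lemma~\ref{lem:barrier} applies to $\pm\xi/m_0-C\,\nn\cdot y$. Hence $|\xi|\le C(1+r)m_0(R)\le CRm_0(R)$. Integrating gives the upper bound.

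For the lower bound, we have $x\cdot\nabla\phi_R\le\phi_\infty+\psi_\infty(\nabla\phi_R)$, with equality for $R=\infty$. Therefore
\[
\int x\cdot\nabla(\phi_\infty-\phi_R)\,d\mu\ge\int\psi_\infty\,d(\nu-\nu_R)\ge c\,\eps_1(R)-C\eps(R).
\]
By the divergence theorem, the left side is at most $C\sup_\Omega|\phi_\infty-\phi_R|$. Since $\eps_1(R)\ge R\eps(R)$, the lower bound follows.

In the radial case $\lambda/m_0=\varsigma+O(R^{-\gamma/2})$. Lemma~\ref{lem:barrier} then applies to
\[
\pm(\xi/m_0-\varsigma\,\nn\cdot y)-CR^{-\gamma/2}\,\nn\cdot y,
\]
and gives $\xi=m_0(R)(\varsigma r+O(r^{1-\gamma/2}))$ for large $r$. As $R\to\infty$, we thus have $|\xi|\le(\max\varsigma+o(1))Rm_0(R)$ on $\Omega$. At a fixed point of $\Sigma$ where $\varsigma$ is maximal, $\xi$ is asymptotic to this bound. We integrate and use $\int_R^\infty sm_0(s)\,ds=\eps_1(R)/|\mathbb S^{n-1}|$.
\end{proof}

\subsection{Coordinates Adapted to the Cutoff}\label{sec:coordinates}

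Interpolating between the bound for $\xi$ and Proposition~\ref{prop:upper} would give only the square root of the correct rate for the maps. To avoid this loss we change variables.

For large $r$, follow the ray from $x$ in the direction $\omega$ until it leaves $\Omega$, at the point
\[
\theta=x+t\omega\in\Sigma,\qquad t\ge0.
\]
Put $\sigma=\log r$ and $u=(\theta\cdot y-\psi(y))/r=\phi(x)/r+t$. For functions of $(\theta,\sigma)$, the symbol $\nabla$ denotes differentiation along $\Sigma$. Let $Z_1,\dots,Z_n$ be the projections of the coordinate vector fields onto the tangent spaces of $\Sigma$. We write $Z^ku$ for the list of all $Z_{i_1}\cdots Z_{i_k}u$, and set
\[
q=(u,Zu,Z^2u),\qquad z=\nabla u_\sigma .
\]

\begin{lemma}\label{lem:coordinates}
For large $r_0$, the map $y\mapsto(\theta,\sigma)$ is a diffeomorphism of $\{r_0\le r\le R\}$ onto $\Sigma\times[\log r_0,\log R]$, and $|D_y\theta|\le C/r$. We have
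\begin{equation}\label{eq:sizes}
t=u+u_\sigma,\qquad t\le C\alpha,\qquad |\nabla t|\le C\sqrt\alpha,\qquad |q|+|z|\le C\delta .
\end{equation}
The function $u$ satisfies $u+u_\sigma=0$ on $r=R$, and
\begin{equation}\label{eq:u}
u_{\sigma\sigma}+u_\sigma+\GG=0,\qquad \GG=t\,Q(z,z)+\alpha F .
\end{equation}
Here $F$ and the quadratic form $Q$ are smooth functions of $(\theta,t,\nabla u,\nabla^2u)$ when the last three arguments are small, and they do not depend on $R$. When $t=0$ and $\nabla u=0$, we have $F=\det(\II(\theta)+\nabla^2u)/f(\theta)$.
\end{lemma}

\begin{proof}
Convexity gives $t\,\omega\cdot\nn\le d$, so $t\le2d\le C\alpha$. In particular, the normal at $\theta$ is $\nn(\theta)=\nn+O(\alpha)$.

The relation $\theta=\nabla\psi(y)+t\omega$ characterizes the unique maximizer of $\theta\cdot y-\psi(y)$ over $\overline{B_r}$. This maximizer lies on $\partial B_r$, because $\nabla\psi(B_r)\subset\inte\Omega$. So $y\mapsto(\theta,\sigma)$ is a bijection. It is smooth because the ray meets $\Sigma$ transversally, and
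\[
d\theta=A\,dy+t\,d\omega+\omega\,dt .
\]
Take the scalar product with $\nn(\theta)$ and use Corollary~\ref{cor:layer}. This gives $|dt|\le C\sqrt\alpha\,|dy|/r$, and hence $|d\theta|\le C|dy|/r$.

Let $\Pi$ be the projection onto $\omega^\perp$. At fixed $r$ we have $\Pi\,d\theta=(r\Pi A+t)\,d\omega$. By \eqref{eq:pinch}, \eqref{eq:inverse} and Proposition~\ref{prop:upper}, $r\Pi A\Pi=\II^{-1}+O(\delta)$. So the map is a diffeomorphism and $\nabla\omega=\nabla\nn(\theta)+O(\delta)$. It also follows that $|\nabla t|\le C\sqrt\alpha$.

From $d(ru)=y\cdot d\theta+t\,dr$ we obtain
\begin{equation}\label{eq:omega}
t=u+u_\sigma,\qquad \omega=\nabla u+\sqrt{1-|\nabla u|^2}\;\nn(\theta).
\end{equation}
Thus $\nabla u$ is the tangential part of $\omega-\nn(\theta)$. This vector and its derivative along $\Sigma$ are $O(\delta)$. Since also $u=\phi/r+t$ and $z=\nabla t-\nabla u$, we get \eqref{eq:sizes}. On $r=R$ we have $t=0$.

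Finally, let $J=\Pi-t\nabla\omega$, an invertible map from $T_\theta\Sigma$ to $\omega^\perp$. In the splitting $\omega^\perp\oplus\R\omega$, the Jacobians of $x=\theta-t\omega$ and $y=r\omega$ with respect to $(\theta,\sigma)$ are
\[
\begin{pmatrix}J&-t\omega_\sigma\\-z^\top&-t_\sigma\end{pmatrix}
\qquad\text{and}\qquad
r\begin{pmatrix}\nabla\omega&\omega_\sigma\\0&1\end{pmatrix}.
\]
The quotient of their determinants is $\det A=\alpha/(r^nf(x))$. Hence
\[
t_\sigma+t\,z\cdot J^{-1}\omega_\sigma+\alpha\,\frac{\det(J^{-1}\nabla\omega)}{f(\theta-t\omega)}=0 .
\]
By \eqref{eq:omega}, $\omega_\sigma$ is linear in $z$. This is \eqref{eq:u}.
\end{proof}

\subsection{A Third-Order Estimate}\label{sec:bernstein}

By \eqref{eq:omega}, $\alpha$ is a function of $(\theta,\sigma,\nabla u)$. Regard $\GG$ as a function of the independent arguments $(\theta,\sigma,t,z,\nabla u,\nabla^2u)$. Let $a$ and $b$ be its partial derivatives with respect to $\nabla^2u$ and $z$, evaluated on the solution. By Lemma~\ref{lem:coordinates}, $c\alpha I\le a\le C\alpha I$ and $|b|\le C\alpha$ for large $r$. Define
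\[
\EE=\partial_\sigma^2+\partial_\sigma+b\cdot\nabla\partial_\sigma+a:\nabla^2,\qquad
[w]^2=|w_\sigma|^2+\alpha|\nabla w|^2,\qquad \rho=\delta+[q].
\]
The operator $\EE$ acts componentwise on vector-valued functions. It is elliptic, and $\Gamma(w)=\frac12\EE|w|^2-w\cdot\EE w$ is comparable to $[w]^2$.

\begin{lemma}\label{lem:commute}
Let $w=Z^3u$. For large $r$,
\[
|\EE q|\le C\rho^2,\qquad |\EE w|\le C\rho[w]+C\rho^2(1+|w|).
\]
\end{lemma}

\begin{proof}
Put $X=1+|w|$ and $Y=|Z^4u|$. We will use only the inequalities
\begin{equation}\label{eq:rules}
\sqrt\alpha\,X\le C\rho,\qquad \sqrt\alpha\,Y\le C[w],\qquad \Lambda\sqrt\alpha\le C\delta\le C\min\{1,\rho\}.
\end{equation}
Apply $Z^k$ to \eqref{eq:u}. When all $k$ derivatives fall on one occurrence of $\nabla^2u$ or $z$, commuting derivatives produces the leading terms $a:\nabla^2Z^ku+b\cdot\nabla Z^ku_\sigma$. These belong to $\EE Z^ku$. By \eqref{eq:sizes} and the chain rule, the derivatives of the factors of $\GG$ have the following bounds, up to constants. In the last column the leading terms are omitted and the commutators are included.
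\[
\begin{array}{c|cccc}
 &Z^0&Z^1&Z^2&Z^3\\ \hline
t&\alpha&\sqrt\alpha&\rho&X+[w]\\
z\otimes z&\delta^2&\delta\rho&\rho^2+\delta[w]&\rho^2+\rho[w]\\
Q,\ F&1&X&X^2+\rho+Y&X(X^2+\rho+Y)+[w]\\
\alpha&\alpha&\Lambda\alpha&\Lambda\alpha X&\Lambda\alpha(X+Y)
\end{array}
\]

For $k=2$, the entries $\delta[w]$ and $Y$ in the column $Z^2$ come only from the leading terms. For $k\le2$, Leibniz's rule therefore gives
\[
|\EE Z^ku|\le C\big(\alpha(X^2+\rho)+\Lambda\alpha X+\delta\rho+\sqrt\alpha X\rho+\alpha\rho^2\big)\le C\rho^2 .
\]

For $k=3$, the terms from $\alpha F$ other than the leading one are bounded by a constant times
\[
(\alpha X+\Lambda\alpha)(X^2+\rho+Y)+\alpha[w].
\]
We group those from $tQ(z,z)$ by the number of derivatives falling on $t$, from three down to zero. They are bounded by a constant times
\begin{align*}
&\delta^2(X+[w])+\rho(\delta^2X+\delta\rho)\\
&\quad+\sqrt\alpha\,\big(\delta^2(X^2+\rho+Y)+\delta\rho X+\rho^2+\delta[w]\big)\\
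&\quad+\alpha\big((\delta^2X+\delta\rho)(X^2+\rho+Y)+X(\rho^2+\delta[w])+\rho[w]\big).
\end{align*}
By \eqref{eq:rules}, every term in the last two displays is at most $C\rho[w]+C\rho^2X$.
\end{proof}

\begin{lemma}\label{lem:bernstein}
Let $E>0$ be a constant. Suppose that a smooth function $P>0$ satisfies $\EE P\ge-C_1\rho^2P$ for large $r$, and $P_\sigma+P\le2E^2$ on $r=R$. Then there are $r_1$ and $C$, independent of $R$ and $E$, such that
\[
P\le C\big(E^2+\max_{r=r_1}P\big)\qquad\text{for }r_1\le r\le R .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:commute} and the bound $|q|\le C\delta$, we have for large $r$
\[
\EE|q|^2\ge c\rho^2-C\delta^2,\qquad \Gamma(|q|^2)\le C\delta^2\rho^2.
\]
Also $\EE(-\sqrt\delta)\ge\frac\gamma4\sqrt\delta$ and $\Gamma(\sqrt\delta)\le\delta$. Consider
\[
\Theta=\log P+k|q|^2-\sqrt\delta.
\]
At an interior maximum of $\Theta$, we have $\Gamma(\log P)=\Gamma(k|q|^2-\sqrt\delta)$. Since $\EE\log P=\EE P/P-\Gamma(\log P)$, at that point
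\[
0\ge\EE\Theta\ge(ck-C_1-Ck^2\delta^2)\rho^2+\tfrac\gamma4\sqrt\delta-Ck\delta^2-2\delta .
\]
Choose $k$ with $ck\ge C_1+1$, and then choose $r_1$ large. The right side is positive for $r\ge r_1$, so there is no interior maximum in that region.

On $r=R$ we have $q_\sigma=-q$. At a maximum on this sphere,
\[
0\le\Theta_\sigma\le-1+2E^2/P+\tfrac12,
\]
so $P\le4E^2$. Otherwise the maximum lies on $r=r_1$. Since $\Theta-\log P$ is bounded, the lemma follows.
\end{proof}

\begin{proposition}\label{prop:third}
For large $r$ we have $|Z^3u|\le C$.
\end{proposition}

\begin{proof}
Let $w=Z^3u$ and $P=1+|w|^2$. By Lemma~\ref{lem:commute},
\begin{equation}\label{eq:EP}
\EE P\ge c[w]^2-C\sqrt P\,\rho[w]-C\rho^2P\ge-C\rho^2P .
\end{equation}
On $r=R$ we have $w_\sigma=-w$, so $P_\sigma+P\le1$. On a fixed sphere, $P$ is bounded by Lemma~\ref{lem:first}. Now apply Lemma~\ref{lem:bernstein}.
\end{proof}

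\subsection{Uniform Convergence Rates for the Maps}\label{sec:maps}

We can now prove the main result.

\begin{theorem}\label{thm:maps}
Let $I(R)=\int_R^\infty m_1(s)\,ds$. For large $R$,
\[
c\,\eps(R)\le\sup_{B_R}|\nabla\psi_\infty-\nabla\psi_R|\le C\,I(R).
\]
Moreover, whenever $\dist(x,\Sigma)\ge I(R)$,
\[
\frac{|\nabla\phi_\infty(x)-\nabla\phi_R(x)|}{1+|\nabla\phi_\infty(x)|}\le\frac{C\,I(R)}{\dist(x,\Sigma)} .
\]
\end{theorem}

\begin{proof}
\emph{Part A: the linearized equation.}
Let $v=\partial_Ru$ and $\dot t=\partial_Rt=v+v_\sigma$, with $(\theta,\sigma)$ held fixed. Since $ru=\max_{|y|\le r}(\theta\cdot y-\psi_R(y))$, we have $v=\xi/r$. Differentiating \eqref{eq:u} in $R$ gives
\begin{equation}\label{eq:v}
\EE v+c_0\dot t+c_1\cdot\nabla v=\kappa\alpha F ,
\end{equation}
where $c_0$ and $c_1$ are the partial derivatives of $\GG$ with respect to $t$ and $\nabla u$. They satisfy $|c_0|\le C\delta^2$ and $|c_1|\le\Lambda\alpha\le C\delta\sqrt\alpha$.

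Let $\partial$ denote any of $Z_1,\dots,Z_n,\partial_\sigma$. By \eqref{eq:sizes} and Proposition~\ref{prop:third},
\[
|\partial t|\le C\sqrt\alpha,\qquad |\partial\omega|\le C,\qquad |\partial q|\le C(1+\rho),\qquad |\partial z|\le C\rho .
\]
For $\partial=\partial_\sigma$ we used here $t_\sigma=-\GG$ and $z_\sigma=-z-\nabla\GG$. It follows that
\[
|\partial a|+|\partial b|+|\partial c_1|+|\partial(\alpha F)|\le C\sqrt\alpha\,\rho,\qquad |\partial c_0|\le C\delta\rho .
\]
Now put $w=(v,Zv)$. Using \eqref{eq:v} to bound $\dot t_\sigma=v_{\sigma\sigma}+v_\sigma$, we have
\[
|\nabla v_\sigma|+\sqrt\alpha\,(|\nabla v|+|\nabla^2v|)\le C[w],\qquad |\dot t|+|\partial\dot t|\le C(|w|+[w]+\kappa).
\]
Apply $\partial$ to \eqref{eq:v} and insert these bounds. Together with \eqref{eq:v} itself, this gives
\begin{equation}\label{eq:Ew}
|\EE w|+|\EE\dot t|\le C\rho[w]+C\rho^2(|w|+\kappa).
\end{equation}

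\emph{Part B: the gradient estimate.}
For every $R$ we have $t=0$ at $\sigma=\log R$. Hence $\dot t=-t_\sigma/R=\alpha F/R$ on this sphere. By Proposition~\ref{prop:third}, $ZF$ and $Z\omega$ are bounded. So there is $E=Cm_1(R)\ge\kappa$ such that
\[
|w+w_\sigma|=|(\dot t,Z\dot t)|\le E\qquad\text{on }r=R.
\]
Choose a smooth convex function $\zeta\ge0$ that vanishes on $[-E,E]$ and satisfies $|\zeta'|\le1$ and $\zeta(s)\ge|s|-2E$. Put
\[
P=E^2+|w|^2+\zeta(\dot t)^2.
\]
Convexity gives $\EE(\zeta(\dot t)^2)\ge-2\zeta(\dot t)|\EE\dot t|$. By \eqref{eq:Ew}, the inequalities \eqref{eq:EP} therefore hold for this $P$. On $r=R$, the term $\zeta(\dot t)^2$ vanishes together with its derivative, so
\[
P_\sigma+P=E^2-|w|^2+2w\cdot(w+w_\sigma)\le2E^2.
\]
On a fixed sphere, $P\le CE^2$ by \eqref{eq:localxi}. Lemma~\ref{lem:bernstein} gives $|\dot t|+|\nabla v|\le CE$ for large $r$. Now $d\xi=\dot t\,dr+r\nabla v\cdot d\theta$ and $|D_y\theta|\le C/r$. Using \eqref{eq:localxi} again for bounded $r$, we conclude that
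\begin{equation}\label{eq:gradxi}
|\partial_R\nabla\psi_R|=|\nabla_y\xi|\le Cm_1(R)\qquad\text{on }B_R.
\end{equation}

\emph{Part C: the upper bounds.}
Integrating \eqref{eq:gradxi} gives the upper bound for the inverse maps. By Corollary~\ref{cor:layer} and Lemma~\ref{lem:first}, $|D^2\phi|\le C(1+r)/d$ throughout $\inte\Omega$. Hence
\[
|\partial_R\nabla\phi_R(x)|=|D^2\phi\,\nabla_y\xi|\le Cm_1(R)\,(1+|\nabla\phi_R(x)|)/d .
\]
Gronwall's inequality, applied backward from $R=\infty$, gives the estimate for the forward maps.

\emph{Part D: the lower bound.}
Let $\Delta=\sup_{B_R}|\nabla\psi_\infty-\nabla\psi_R|$. We may assume $\Delta<\dist(0,\Sigma)$. Since $\nabla\psi_R(\partial B_R)=\Sigma$, the convex set $\{d>\Delta\}$ does not meet $\nabla\psi_\infty(\partial B_R)$. It contains $0\in\nabla\psi_\infty(B_R)$, so it lies inside $\nabla\psi_\infty(B_R)$. Therefore $\eps(R)\le\mu(\{d\le\Delta\})\le C\Delta$.
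\end{proof}

\subsection{Explicit Rates for Certain Classes of Targets}\label{sec:explicit}

\begin{corollary}\label{cor:explicit}
In the statements about potentials, assume that $\nu$ has a finite first moment. The following hold for large $R$.
\begin{enumerate}
\item In case (P), and whenever $g$ is radial outside a compact set, the relations \eqref{eq:intro} hold.
\item In case (L), both suprema in \eqref{eq:intro} lie between $c\,\eps(R)$ and $C_\eta\,\eps(R)^{1-\eta}$, for every $\eta>0$.
\item If moreover $\nu$ is log-concave, both are at most $C\eps(R)\log^C(1/\eps(R))$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $m(s)=\int_{\partial B_s}g$. In (1), $V(s\,\cdot)$ is uniformly Lipschitz on the unit sphere, so $m_1\le Cm$. We then apply Theorems~\ref{thm:potentials} and~\ref{thm:maps}. Moving only the discarded mass gives $W_1(\nu,\nu_R)\le2\eps_1(R)$, as in~\cite{T}. Testing against $|y|$ gives $W_1(\nu,\nu_R)\ge\eps_1(R)-C\eps(R)$.

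In case (L), the Lipschitz constant of $V(s\,\cdot)$ grows polynomially, so $m_1(s)\le Cs^Cm(s)$. Both errors are then at most $C\int_{|y|>R}|y|^C\,d\nu$. H\"older's inequality gives (2).

If $\nu$ is log-concave, then $\partial_rV\ge c$ for large $r$. After decreasing $c$, the function $m(s)e^{cs}$ is eventually decreasing. Hence $\eps(R+j)\le e^{-cj}\eps(R)$, and the last integral is at most $CR^C\eps(R)$. Finally, $R\le C\log(1/\eps(R))$.
\end{proof}

\section{Discussion of Numerical Methods on Unbounded Domains}\label{sec:numerics}

Corollary~\ref{cor:explicit} gives a rule for choosing the cutoff radius: the discarded mass should be of the order of the desired uniform accuracy. For the standard Gaussian and any source satisfying Hypothesis~\ref{hyp:source}, the uniform error has exact order $R^{n-2}e^{-R^2/2}$ for the inverse map and $R^{n-1}e^{-R^2/2}$ for the potentials.

Our hypotheses are invariant under $(x,y)\mapsto(M^{-\top}x,My)$ for invertible $M$, so the results also hold for ellipsoidal cutoffs. In particular, any Gaussian cut along its own level sets satisfies \eqref{eq:intro}, with the ellipsoid in place of $B_R$ and no logarithmic loss.

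The shape of the source matters. Let $\mu$ be uniform on $[0,1]^n$ and let $\nu$ be the standard Gaussian. Then $\nabla\psi_\infty(y)=(\Phi(y_1),\dots,\Phi(y_n))$, where $\Phi$ is the normal distribution function. At $y=R(1,\dots,1)/\sqrt n$, the distance from this point to the boundary of the cube is $1-\Phi(R/\sqrt n)$. On the other hand, $\nabla\psi_R$ is a homeomorphism of the open ball onto the open cube~\cite{C92}, so it approaches the boundary of the cube as $|y|\to R$. Hence, as $R\to\infty$,
\[
\sup_{B_R}|\nabla\psi_\infty-\nabla\psi_R|\ge1-\Phi(R/\sqrt n)=\eps(R)^{1/n+o(1)}.
\]
Theorem~\ref{thm:maps} therefore does not extend to all convex bodies, and rectangular sources need a larger cutoff for the same uniform accuracy.

\section{Conclusion}\label{sec:conclusion}

For smooth uniformly convex sources and the targets of Hypothesis~\ref{hyp:target}, we determined the boundary behavior of the Hessian of the Brenier potential, uniformly in the cutoff radius. We deduced that the pointwise rate found in~\cite{T} for radial data holds without symmetry. We also obtained uniform rates for the inverse maps and for both potentials. These have matching lower bounds for power tails and radial targets, and match up to logarithms for log-concave targets. Other cost functions, and tails that violate the convexity condition, such as general Gaussian mixtures, are not covered by our argument.

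\end{document}
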